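# Quantile Processes for Weakly Heterogeneous Effects with Arbitrary Nuisance Bases

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chao, Volgushev and Cheng proved weak convergence of the series quantile regression process with $m$ regressors when $m^3\xi_m^2(\log n)^3=o(n)$, where $\xi_m\gtrsim\sqrt m$ bounds the norm of the regressors. We show that the admissible dimension is governed by an index $\omega_n$ of the coefficients of interest. The index measures how heterogeneous their effect is and how nonlinearly their regressors depend on the others. For functionals with bounded influence, the same limit holds when $m\omega_n=o(\sqrt n)$ and $\xi_m^2(\log n)^2=o(n)$. The first condition is sharp for every order of $\omega_n$, and it allows $m$ to be nearly linear in $n$ when heterogeneity is weak. For a location shift in a partial linear model, the growth condition reduces to $m(\log n)^3=o(n)$, with no restriction on the leverages, Gram matrix or Lebesgue constant of the basis.

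**MSC 2020 subject classifications:** Primary 62F12, 62G20, 62G08.
**Keywords and phrases:** Bahadur representation, Many regressors, Quantile regression process, Regression rank scores.

## 1. Introduction

Many questions in quantile regression concern a coefficient at all quantile levels at once. One may ask whether a treatment matters anywhere in the distribution, or whether its effect is a pure shift (Koenker and Xiao, 2002). The answers rest on weak convergence of the quantile regression process (QRP). Typically the coefficients of interest are few and the controls are many. This paper asks how many controls the limit theory can accommodate.

We work with the series model

$$Q(x;\tau)\approx \mathbf Z(x)^\top\boldsymbol\gamma_n(\tau),\qquad \mathbf Z(x)\in\mathbb R^m,\quad \|\mathbf Z(x)\|\le\xi_m, \tag{1.1}$$

where $Q(x;\tau)$ is the conditional $\tau$-quantile of $Y$ given $X=x$. Theorem 2.1 of Chao, Volgushev and Cheng (2017), henceforth CVC, gives a Gaussian limit for linear functionals of the estimator when

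$$m^3\xi_m^2(\log n)^3=o(n). \tag{1.2}$$

This forces $m=o(n^{1/4})$. Conditions of the same order appear in Belloni et al. (2019) and, recently, in Jacobson et al. (2026). For a single quantile and regular designs, Welsh (1989) and He and Shao (2000) need $m^3=o(n)$ up to logarithms. Our contributions relative to this work are as follows.

1. **A growth condition that depends on the functional**: Theorem 2.1 contains the theorem of CVC. It replaces (1.2) by a condition whose main part is $m\omega_n=o(\sqrt n)$. As $\omega_n$ decreases from $1$ to $m^{-1/2}$, the admissible dimension increases from $\sqrt n$ to $n$, up to logarithms. In location-scale models with independent regressors, the nearly linear range applies to all but a vanishing fraction of the coefficients [Corollary 2.3].

2. **Partial linear models with an arbitrary basis**: For a location shift, the parametric process has its classical limit when $m(\log n)^3=o(n)$ [Theorem 3.1]. Only approximation properties of the basis are used. Its Gram matrix may be singular, and the error law may depend on the controls.

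3. **Sharpness**: The condition $m\omega_n=o(\sqrt n)$ cannot be weakened. Moreover, the classical linear expansion fails for every basis whose rank is a fixed proportion of $n$ [Section 4].

4. **An exponential inequality for rank scores**: Theorem 5.1 holds for every design and does not require the fitted values to be uniformly consistent.

Several ideas come from earlier work. Regression rank scores are due to Gutenbrunner and Jurečková (1992). Our conditioning argument extends the Markov property of order statistics and is implicit in the finite-sample density of Koenker and Bassett (1978). Removing the regressor of interest from the fit is the leave-one-predictor-out device of El Karoui et al. (2013). Normal limits with $m$ proportional to $n$ are known for least squares (Cattaneo et al., 2018) and for smooth losses with errors independent of the design (Lei et al., 2018). Those results do not cover the QRP.

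Our gains are smallest for point evaluations of a nonparametric fit. For these, Theorem 2.4 of CVC and Cattaneo et al. (2024) give stronger results when the basis is local.

Section 2 states the general theorem, Section 3 treats partial linear models, and Section 4 gives the lower bounds. Section 5 contains the underlying Bahadur representations. Proofs are in the appendix.

**Notation.** The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. with a law that may depend on $n$, and $\mathbf Z_i=\mathbf Z(X_i)$. The conditional distribution function and density of $Y$ are $F(y|x)$ and $f(y|x)$. We fix $\mathcal T=[\tau_L,\tau_U]\subset(0,1)$ and write

$$\ell=\log n,\qquad \bar m=m+\ell,\qquad f_\tau=f(Q(X;\tau)|X),\qquad \psi_i(\tau)=\mathbf 1\{Y_i\le Q(X_i;\tau)\}-\tau .$$

For a centering function $\boldsymbol\gamma_n$, put

$$\boldsymbol\mu(\tau)=\mathbb E[\mathbf Z\{F(\mathbf Z^\top\boldsymbol\gamma_n(\tau)|X)-\tau\}],\quad g_n=\sup_\tau\|\boldsymbol\mu(\tau)\|,\quad c_n=\sup_{x,\tau}|Q(x;\tau)-\mathbf Z(x)^\top\boldsymbol\gamma_n(\tau)|.$$

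We write $\eta_\tau\preceq a_n$ if for every $A$ there is a $K$ such that $\sup_\tau P(|\eta_\tau|>Ka_n)\le n^{-A}$ for all large $n$. Constants $c,C>0$ do not depend on $n$ or $\tau$.

## 2. Weak Convergence Results

### 2.1. General Series Estimator

Let $\widehat{\boldsymbol\gamma}(\tau)$ be any minimizer of

$$L_\tau(\boldsymbol\gamma)=\sum_{i=1}^n\rho_\tau(Y_i-\mathbf Z_i^\top\boldsymbol\gamma),\qquad \rho_\tau(y)=y(\tau-\mathbf 1\{y\le0\}).$$

We use the three assumptions of CVC, each uniformly in $n$.

(A1) $\sup_x\|\mathbf Z(x)\|\le\xi_m$, and the eigenvalues of $\Sigma=\mathbb E[\mathbf Z\mathbf Z^\top]$ lie in $[1/M,M]$.

(A2) $F(y|x)$ is twice differentiable in $y$, and $f$ and $f'$ are bounded.

(A3) $\inf_{x,\tau}f(Q(x;\tau)|x)\ge f_{\min}>0$.

The parameter of interest is $U^\top\boldsymbol\gamma_n(\tau)$, where $U=U_n$ is an $m\times k$ matrix with orthonormal columns and $k$ is fixed. Its influence weight is

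$$\mathbf w_\tau=U^\top J(\tau)^{-1}\mathbf Z,\qquad J(\tau)=\mathbb E[f_\tau\mathbf Z\mathbf Z^\top].$$

The nuisance regressors are $\mathbf N=(I-UU^\top)\mathbf Z$. We choose a variable $W$ that carries the nuisance information.

(W) $W$ is a function of $X$. The vector $\mathbf N$ and the approximation errors $Q(X;\tau)-\mathbf Z^\top\boldsymbol\gamma_n(\tau)$ are functions of $W$. Either $W=X$, or the Fisher information is bounded:
$$\sup_x\int \frac{f'(y|x)^2}{f(y|x)}\,dy\le C. \tag{2.1}$$

The choice $W=X$ is always available. What matters is how much of $\mathbf w_\tau$ can be predicted from $W$ and the error. Define

$$\bar{\mathbf w}_\tau=\mathbb E[\mathbf w_\tau\mid W,\,Y-Q(X;\tau)],\qquad \mathbf q_\tau(y,W)=\mathbb E[\mathbf w_\tau f(Q(X;\tau)+y|X)\mid W],$$

and $\Omega_\tau=\sup_y\|\mathbf q_\tau(y,W)\|+\sup_y\|\partial_y\mathbf q_\tau(y,W)\|$. Let $b_n\ge1$ and $\omega_n\ge0$ be any sequences such that

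$$\|\mathbf w_\tau\|\preceq b_n,\qquad \|\bar{\mathbf w}_\tau\|+\Omega_\tau\preceq\omega_n. \tag{2.2}$$

We call $\omega_n$ the *heterogeneity index*. One may take $\omega_n=0$ if $\mathbb E[U^\top\mathbf Z|W]$ is linear in $\mathbf N$ and the errors $Y-Q(X;\tau)$ are independent of $X$ given $W$.

The last condition concerns the approximation bias.

(B) $\chi_n:=\sup_\tau\|\mathbb E[\mathbf w_\tau\{F(\mathbf Z^\top\boldsymbol\gamma_n(\tau)|X)-\tau\}]\|=o(n^{-1/2})$. In addition, either (a) $c_n=O(\sqrt{m/n})$, or (b) $g_n=O(n^{-1/2})$ and $\sqrt m\,c_n\ell=o(1)$.

**Theorem 2.1.** *Suppose (A1)–(A3), (W), (B) and (2.2) hold, and*

$$(\xi_m^2+\bar m b_n^2)(\log n)^2+\bar m^2\omega_n^2=o(n). \tag{2.3}$$

*Then, uniformly in $\tau\in\mathcal T$,*

$$\sqrt n\,U^\top\{\widehat{\boldsymbol\gamma}(\tau)-\boldsymbol\gamma_n(\tau)\}=-\frac1{\sqrt n}U^\top J(\tau)^{-1}\sum_{i=1}^n\mathbf Z_i\psi_i(\tau)+o_P(1). \tag{2.4}$$

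*If $(\tau_1\wedge\tau_2-\tau_1\tau_2)\,U^\top J(\tau_1)^{-1}\Sigma J(\tau_2)^{-1}U$ converges for all $\tau_1,\tau_2$, then the left side of (2.4) converges weakly in $(\ell^\infty(\mathcal T))^k$ to a centered Gaussian process with that limiting covariance and continuous paths.*

The proof is given in Section A.2.

**Remark 2.2.** Take $k=1$, $W=X$ and $b_n=\omega_n=\xi_m\vee1$. Then (W) and (2.2) hold automatically, and (1.2) implies (2.3). The bias conditions of CVC are $g_n+\chi_n=o(n^{-1/2})$ and $mc_n\ell=o(1)$, and they imply (B). Hence their Theorem 2.1 is a special case of ours.

### 2.2. Linear Models with Increasing Dimension

Consider $\mathbf Z=(1,X^\top)^\top$ and

$$Y=\beta_0+X^\top\boldsymbol\beta+(1+X^\top\boldsymbol\lambda)e,\qquad |X^\top\boldsymbol\lambda|\le1/2,$$

where $e$ is standard normal or logistic and independent of $X$. Assume that $X\in\mathbb R^{m-1}$ has mean zero, identity covariance, uniformly sub-Gaussian linear forms, and $\|X\|\le C\sqrt m$.

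**Corollary 2.3.** *Let $\mathbf u$ be a unit vector with $\mathbb E[\mathbf u^\top X\mid(I-\mathbf u\mathbf u^\top)X]=0$. If*

$$m(\log n)^3+m^2(\mathbf u^\top\boldsymbol\lambda)^2(\log n)^4=o(n),$$

*then the conclusions of Theorem 2.1 hold for $U=(0,\mathbf u^\top)^\top$, centered at the true coefficients.*

If $X$ has independent coordinates, the bound $|X^\top\boldsymbol\lambda|\le1/2$ forces $\|\boldsymbol\lambda\|_1\le1/2$. When $m\ell^3=o(n)$, the corollary then covers all but at most $m\ell^3/\sqrt n$ slope coefficients. If $X$ is uniform on a sphere, then $\|\boldsymbol\lambda\|=O(m^{-1/2})$, and every slope contrast is covered when $m\ell^4=o(n)$.

## 3. Weak Convergence for Partial Linear Models

Let $X=(V,W)$ with $V\in\mathbb R^k$, and let $\mathbf Z=(V^\top,\widetilde{\mathbf Z}(W)^\top)^\top\in\mathbb R^m$. The dimension of $W$ may grow. Write $\widehat{\boldsymbol\alpha}(\tau)$ for the first $k$ entries of $\widehat{\boldsymbol\gamma}(\tau)$, and put

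$$\widetilde V=V-\mathbb E[V|W],\qquad M_V(\tau)=\mathbb E[f_\tau\widetilde V\widetilde V^\top].$$

(C1) For some $\boldsymbol\alpha$, the variables $Y-V^\top\boldsymbol\alpha$ and $V$ are independent given $W$. Thus $Q(X;\tau)=V^\top\boldsymbol\alpha+h(W;\tau)$. Moreover $\|V\|\le C$, $\lambda_{\min}(\mathbb E[\widetilde V\widetilde V^\top])\ge c$, and (A2), (A3) and (2.1) hold.

(C2) There are vectors $\boldsymbol\beta_n(\tau)$ with $c_n=\sup_\tau\|h(\cdot;\tau)-\widetilde{\mathbf Z}^\top\boldsymbol\beta_n(\tau)\|_\infty=O(\sqrt{m/n})$.

Let $A(\tau)\widetilde{\mathbf Z}$ be the $f_\tau$-weighted least squares projection of $\mathbb E[V|W]$ on the basis. Denote its uniform error, maximized over $\tau$, by $\bar\lambda_n$.

**Theorem 3.1.** *Suppose (C1), (C2) and one of the following conditions hold.*

*(i) (A1) holds, $\xi_m^2(\log n)^2=o(n)$, $\bar\lambda_n=o(1)$, and $(m/n+c_n)\bar\lambda_n=o(n^{-1/2})$.*

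*(ii) $m(\log n)^3=o(n)$, $\sup_x\mathbb E[|Y-Q(X;\tau_L)|\mid X=x]\le C$, and for some matrix $A_n$ the error $\lambda_n=\|\mathbb E[V|W]-A_n\widetilde{\mathbf Z}\|_\infty$ satisfies $m\lambda_n^2\log n=o(1)$.*

*Then, uniformly in $\tau\in\mathcal T$,*

$$\sqrt n\{\widehat{\boldsymbol\alpha}(\tau)-\boldsymbol\alpha\}=-M_V(\tau)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\widetilde V_i\psi_i(\tau)+o_P(1). \tag{3.1}$$

*If the law of $(X,Y)$ is fixed, this process converges weakly to a centered Gaussian process with covariance $(\tau_1\wedge\tau_2-\tau_1\tau_2)M_V(\tau_1)^{-1}\mathbb E[\widetilde V\widetilde V^\top]M_V(\tau_2)^{-1}$.*

The proof is given in Section A.4. The limit is the parametric part of the limit in Theorem 3.1 of CVC. We make no claim about the nonparametric part in this range of $m$.

**Remark 3.2.** Part (ii) does not assume (A1). If $V$ is randomized independently of $W$ and the basis spans the constants, then $\lambda_n=0$. For univariate power series, where $\xi_m\asymp m$, condition (1.2) stops at $m=n^{1/5}$, whereas (ii) allows $m=o(n/\ell^3)$.

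**Remark 3.3.** Suppose that $\xi_m^2\asymp m$, $c_n\asymp m^{-s_1}$ and $\bar\lambda_n\asymp m^{-s_2}$ with $s_1,s_2>0$, as is typical for splines. Then $m$ can be chosen to satisfy (C2) and (i) whenever $s_1+2s_2>1$. Verifying condition (B1') of CVC from the same rates requires $s_1>1$ and $s_1+s_2>2$.

## 4. Sharpness of the Growth Conditions

In this section $V$ is uniform on $\{-1,1\}$ and the true coefficient is zero.

**Proposition 4.1.** *Let $0<\omega_n\le1$, $m\ell^2=o(n)$ and $\liminf m\omega_n/\sqrt n>0$. There is a model with $\mathcal T=\{1/2\}$, $c_n=0$, $\xi_m^2=m$ and $b_n=1$ that satisfies (A1)–(A3), (W), (B) and (2.2), but*

$$\liminf_n P\{\widehat\alpha(1/2)\le0\}>1/2 .$$

*In particular, the centered Gaussian limit of Theorem 2.1 fails.*

**Proposition 4.2.** *Assume (A2)–(A3), and let $V$ be independent of $(W,Y)$. Take any basis for which the rank of $(\widetilde{\mathbf Z}(W_i))_{i\le n}$ lies in $[cn,(1-c)n]$ with probability tending to one. Then (3.1) fails at every fixed $\tau\in\mathcal T$.*

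Both results are proved in Section A.5. We do not know whether the logarithms in (2.3) and Theorem 3.1 can be removed.

## 5. Bahadur Representations

### 5.1. A Fundamental Inequality for Rank Scores

Let $\mathbf N_1,\dots,\mathbf N_n\in\mathbb R^m$ be non-random. Let $(w_i,\varepsilon_i)$ be independent pairs of real random variables with $|w_i|\le b$. Assume that $\varepsilon_i$ has a density and that its distribution function satisfies $c_0\le P_i(0)\le1-c_0$ for some $c_0>0$. With $\Delta_i(d)=\mathbf 1\{\varepsilon_i\le d\}-\mathbf 1\{\varepsilon_i\le0\}$, define

$$\bar w_i(y)=\mathbb E[w_i|\varepsilon_i=y],\qquad G_i(d)=\mathbb E[w_i\Delta_i(d)],\qquad v_i(d)=\mathbb E[w_i^2|\Delta_i(d)|].$$

Let $\widehat{\boldsymbol\beta}$ be the minimizer of $\sum_i\rho_\tau(\varepsilon_i-\mathbf N_i^\top\boldsymbol\beta)$ with the smallest norm. Put $d_i=\mathbf N_i^\top\widehat{\boldsymbol\beta}$ and $B=\{i:\varepsilon_i=d_i\}$. Since the errors have a joint density, $|B|\le\operatorname{rank}(\mathbf N_i)_{i\le n}\le m$ almost surely.

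Optimality provides scores $a_i\in[0,1]$ with

$$a_i=\mathbf 1\{\varepsilon_i<d_i\}\quad(i\notin B),\qquad \sum_i\mathbf N_i(a_i-\tau)=0. \tag{5.1}$$

These constraints involve the errors only through the residual signs. We choose the $a_i$ as functions of those signs.

**Theorem 5.1.** *For $x>0$ and $0<\lambda\le1/(4b)$, with probability at least $1-4e^{-x}$,*

$$\Big|\sum_i\big[w_i(a_i-\mathbf 1\{\varepsilon_i\le0\})-G_i(d_i)\big]\Big|\le\sum_{i\in B}|\bar w_i(\varepsilon_i)|+C\lambda\Big\{mb^2+\sum_iv_i(d_i)\Big\}+\frac{2x}\lambda,$$

*where $C$ depends only on $c_0$.*

The interpolated observations enter the first term through $\bar w_i$ rather than $w_i$. This is how the index $\omega_n$ arises.

### 5.2. Bahadur Representation for the Profile Score

We now allow general weights $\mathbf w_\tau=H(\tau)^\top\mathbf Z$, where $H(\tau)$ is a non-random $m\times k$ matrix and $U^\top H(\tau)$ is invertible. Write $\mathbf w_i$ for the value at $X_i$. For $\mathbf t\in\mathbb R^k$, set

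$$\varepsilon_i=Y_i-\mathbf Z_i^\top\boldsymbol\gamma_n(\tau)-\frac{\mathbf w_i^\top\mathbf t}{\sqrt n},\qquad \Phi_\tau(\mathbf t)=\min_{\boldsymbol\beta}\sum_i\rho_\tau(\varepsilon_i-\mathbf N_i^\top\boldsymbol\beta).$$

Thus $\Phi_\tau(\mathbf t)$ is the minimum of $L_\tau(\boldsymbol\gamma)$ subject to $\sqrt nU^\top(\boldsymbol\gamma-\boldsymbol\gamma_n(\tau))=U^\top H(\tau)\mathbf t$.

Define $\widehat{\boldsymbol\beta}$, $d_i$ and $a_i$ as in Section 5.1, and note that $U^\top\widehat{\boldsymbol\beta}=0$. By (5.1), the vector

$$S_\tau(\mathbf t)=n^{-1/2}\sum_i\mathbf w_i(a_i-\tau)$$

is a subgradient of the convex function $\Phi_\tau$ at $\mathbf t$. Finally, put

$$T(\tau)=n^{-1/2}\sum_i\mathbf w_i\psi_i(\tau),\qquad D(\tau)=\mathbb E[f_\tau\mathbf w_\tau\mathbf w_\tau^\top],$$

$$G_\tau(W,d)=\mathbb E\big[\mathbf w_\tau\{F(\mathbf Z^\top\boldsymbol\gamma_n(\tau)+d|X)-F(\mathbf Z^\top\boldsymbol\gamma_n(\tau)|X)\}\mid W\big].$$

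**Theorem 5.2.** *Assume (A2), (A3), (W) and (2.2), with $\|\mathbf w_\tau\|\le C\sqrt n$, $\mathbb E\|\mathbf w_\tau\|^2\le C$, $\chi_n=o(n^{-1/2})$ and $c_n\ell=o(1)$. Let $R\ge\bar m$ satisfy $Rb_n^2\ell^2=o(n)$. For each fixed $\mathbf t$ there is a sequence $\epsilon_n\to0$ such that*

$$\mathbf 1\Big\{\sum_i(d_i^2\wedge1)\le R\Big\}\Big\|S_\tau(\mathbf t)-T(\tau)-D(\tau)\mathbf t-\frac1{\sqrt n}\sum_iG_\tau(W_i,d_i)\Big\|\preceq\epsilon_n+\frac{m\omega_n}{\sqrt n}.$$

Theorems 5.1 and 5.2 are proved in Appendix B.

# APPENDIX

**Additional Notations.** Put $\kappa(x)=x^2\wedge|x|$. This function is 2-Lipschitz and satisfies $\kappa(x+y)\le4\kappa(x)+4\kappa(y)$.

Once $A$ is fixed, "with high probability" (w.h.p.) means outside an event of probability $O(n^{-A})$, uniformly in $\tau$. Constants may depend on $A$ and $\mathbf t$.

By (A2)–(A3), $Q(x;\cdot)$ and $f_\tau$ are uniformly Lipschitz in $\tau$. Also $f(\cdot|x)\ge f_{\min}/2$ on an interval of fixed radius around $Q(x;\tau)$.

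# APPENDIX A: Proofs for Process Convergence

## A.1. Two Preliminary Lemmas

The first lemma is a uniform version of the convexity argument of Pollard (1991).

**Lemma A.1.** *Let $\mathcal T_n\subset\mathcal T$ be finite. Suppose that the eigenvalues of $D(\tau)$ lie in $[c,C]$, that $\max_{\mathcal T_n}\|T(\tau)\|=O_P(1)$, and that for each fixed $\mathbf t$*

$$\max_{\tau\in\mathcal T_n}\|S_\tau(\mathbf t)-T(\tau)-D(\tau)\mathbf t\|=o_P(1). \tag{A.1}$$

*If $\eta_n=o_P(1)$, then $D(\tau)\mathbf t=-T(\tau)+o_P(1)$ uniformly over all $\tau\in\mathcal T_n$ and $\mathbf t$ with $\Phi_\tau(\mathbf t)\le\inf\Phi_\tau+\eta_n$.*

**Proof.** By convexity, $\Phi_\tau(\mathbf t)-\Phi_\tau(0)$ lies between $p^{-1}\sum_{j=0}^{p-1}\mathbf t^\top S_\tau(j\mathbf t/p)$ and $p^{-1}\sum_{j=1}^{p}\mathbf t^\top S_\tau(j\mathbf t/p)$. Letting $n\to\infty$ and then $p\to\infty$ gives

$$\max_{\mathcal T_n}\big|\Phi_\tau(\mathbf t)-\Phi_\tau(0)-T(\tau)^\top\mathbf t-\tfrac12\mathbf t^\top D(\tau)\mathbf t\big|=o_P(1).$$

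A convex function that is close to a Lipschitz function on a fine finite grid in a ball is close to it throughout a smaller ball (Pollard, 1991, Section 6). Hence the last display is uniform over bounded sets of $\mathbf t$.

On the sphere of radius $\epsilon$ around $-D(\tau)^{-1}T(\tau)$, the quadratic exceeds its minimum by at least $c\epsilon^2/2$. By convexity, with probability tending to one, every $\Phi_\tau$ exceeds its infimum by at least $c\epsilon^2/4$ outside that sphere. ∎

For $1\le R\le n$, let $\mathcal D(R)=\{\boldsymbol\delta:n\mathbb E\kappa(\mathbf Z^\top\boldsymbol\delta)\le R\}$. On this set, (A1) gives $\|\boldsymbol\delta\|^2/M\le(1\vee\xi_m\|\boldsymbol\delta\|)R/n$. If $\xi_m^2=o(n)$, it follows for large $n$ that

$$\|\boldsymbol\delta\|\le C(\sqrt{R/n}+\xi_mR/n),\qquad \sup_x|\mathbf Z(x)^\top\boldsymbol\delta|\le n. \tag{A.2}$$

**Lemma A.2.** *Assume (A1) and $\xi_m^2\ell=o(n)$. If $\phi(x,y,\cdot)$ is 1-Lipschitz and vanishes at zero, then, with constants free of $\phi$ and $R$,*

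$$\sup_{\boldsymbol\delta\in\mathcal D(R)}\Big|\sum_i\phi(X_i,Y_i,\mathbf Z_i^\top\boldsymbol\delta)-n\mathbb E\phi(X,Y,\mathbf Z^\top\boldsymbol\delta)\Big|\preceq\sqrt{\bar mR}+\xi_m\sqrt{\ell/n}\,R .$$

**Proof.** Let $r=A\ell$ with $A\ge2$, and let $\zeta_i$ be independent Rademacher variables. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the $L_r$ norm of the left side is at most four times that of $\sup_{\mathcal D(R)}|\sum_i\zeta_i\mathbf Z_i^\top\boldsymbol\delta|$.

Set $d(x)=\mathbf Z(x)^\top\boldsymbol\delta$ and $\widehat e(x)=n^{-1}\sum_i\zeta_i\mathbf Z(x)^\top\Sigma^{-1}\mathbf Z_i$. The Rademacher sum equals $n\int\widehat e\,d\,dP_X$. Split $d$ into its parts on $\{|d|\le1\}$ and $\{|d|>1\}$.

The first part has $L_2(P_X)$ norm at most $\sqrt{R/n}$. The second has $L_1$ norm at most $R/n$ and is bounded by $n$, so its $L_{r/(r-1)}$ norm is at most $eR/n$. Thus the supremum is at most

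$$\sqrt{nR}\,\|\widehat e\|_{L_2(P_X)}+eR\,\|\widehat e\|_{L_r(P_X)}.$$

We have $\|\widehat e\|_{L_2(P_X)}=\|n^{-1}\sum_i\zeta_i\Sigma^{-1/2}\mathbf Z_i\|$. Talagrand's inequality bounds its $L_r$ norm by $C(\sqrt{m/n}+\sqrt{r/n}+\xi_mr/n)\le C\sqrt{\bar m/n}$.

For each $x$, Bernstein's inequality bounds the $L_r$ norm of $\widehat e(x)$ by $C\xi_m\sqrt{r/n}$. Fubini's theorem and Markov's inequality finish the proof. ∎

## A.2. Proof of Theorem 2.1

Take $H(\tau)=J(\tau)^{-1}U$. Then $D(\tau)=U^\top H(\tau)$ has eigenvalues in $[c,C]$. The conditions of Theorem 5.2 hold whenever $R\ge\bar m$ is a constant multiple of $\bar m$.

Lemma A.3 of CVC states that, under (A1)–(A3) and $\xi_m^2\ell^2=o(n)$, each coordinate of $T(\cdot)$ is asymptotically equicontinuous. Its variances are bounded, so $\sup_\tau\|T(\tau)\|=O_P(1)$.

By (A1), $\|\boldsymbol\gamma_n(\tau)-\boldsymbol\gamma_n(\tau')\|\le C(c_n+|\tau-\tau'|)$. Hence the set $\{(\tau,U^\top\boldsymbol\gamma_n(\tau)):\tau\in\mathcal T\}$ has bounded diameter. Choose an $n^{-3}$-net of it, indexed by a set $\mathcal T_n$ of size $O(n^{3k+3})$. Fix $A=3k+4$, so that statements holding w.h.p. hold simultaneously on $\mathcal T_n$ with probability tending to one.

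**Step 1: localization.** Write $\boldsymbol\gamma_n=\boldsymbol\gamma_n(\tau)$. Integrating the derivative of the check loss gives

$$cn\mathbb E\kappa(\mathbf Z^\top\boldsymbol\delta)\le\mathbb E[L_\tau(\boldsymbol\gamma_n+\boldsymbol\delta)-L_\tau(\boldsymbol\gamma_n)]-n\boldsymbol\mu(\tau)^\top\boldsymbol\delta\le Cn\mathbb E\kappa(\mathbf Z^\top\boldsymbol\delta).$$

Let $\boldsymbol\delta\in\mathcal D(R)$. Under (B)(a), $n|\boldsymbol\mu^\top\boldsymbol\delta|\le Cc_n(\sqrt{nR}+R)$. Under (B)(b), (A.2) gives $n|\boldsymbol\mu^\top\boldsymbol\delta|\le C(\sqrt R+\xi_mR/\sqrt n)$. Both bounds are at most $C\sqrt{\bar mR}+o(R)$.

Take $R=K_0\bar m$ with $K_0$ large. Lemma A.2 shows that, w.h.p. on $\mathcal D(R)$,

$$cn\mathbb E\kappa(\mathbf Z^\top\boldsymbol\delta)-\frac{cR}4\le L_\tau(\boldsymbol\gamma_n+\boldsymbol\delta)-L_\tau(\boldsymbol\gamma_n)\le Cn\mathbb E\kappa(\mathbf Z^\top\boldsymbol\delta)+\frac{cR}4. \tag{A.3}$$

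The loss increment is at least $3cR/4$ on the boundary of $\mathcal D(R)$, and by convexity also outside it.

At $\boldsymbol\delta_{\mathbf t}=H(\tau)\mathbf t/\sqrt n$ we have $n\mathbb E\kappa(\mathbf Z^\top\boldsymbol\delta_{\mathbf t})=O(1)$. Since $R\to\infty$, the increment there is below $cR/2$. Therefore $\boldsymbol\delta_{\mathbf t}+\widehat{\boldsymbol\beta}\in\mathcal D(R)$, and so $\widehat{\boldsymbol\beta}\in\mathcal D(5R)$. Applying Lemma A.2 to $\kappa/2$ yields $\sum_i\kappa(d_i)\le C\bar m$ w.h.p.

**Step 2: the drift.** Choose $K$ so that $E=\{\Omega_\tau\le K\omega_n\}$ satisfies $P(E^c)\le n^{-A-1}$. Then w.h.p. all observations lie in $E$. The function $G_\tau(W,\cdot)\mathbf 1_E$ is $K\omega_n$-Lipschitz, by the representation below.

Since $r_\tau=Q(X;\tau)-\mathbf Z^\top\boldsymbol\gamma_n$ is a function of $W$,

$$G_\tau(W,d)=\int_0^d\mathbf q_\tau(y-r_\tau,W)\,dy,\qquad \|G_\tau(W,d)-\mathbf q_\tau(0,W)d\|\le\Omega_\tau\{c_n|d|+2\kappa(d)\}.$$

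Let $\boldsymbol\beta\in\mathcal D(5R)$ satisfy $U^\top\boldsymbol\beta=0$. Then $d=\mathbf Z^\top\boldsymbol\beta$ is a function of $W$, and

$$\mathbb E[\mathbf q_\tau(0,W)d]=\mathbb E[f_\tau\mathbf w_\tau\mathbf Z^\top]\boldsymbol\beta=U^\top\boldsymbol\beta=0.$$

By (A.2), restricting this expectation to $E$ changes it by $O(1/n)$. Also $\mathbb E[\Omega_\tau^2\mathbf 1_E]\le C(1\wedge\omega_n)^2$. Splitting at $|d|=1$ therefore gives

$$n\|\mathbb E[G_\tau(W,d)\mathbf 1_E]\|\le C\{1+\omega_n\bar m+(1\wedge\omega_n)c_n\sqrt{n\bar m}\}.$$

This is $o(\sqrt n)$ under either alternative in (B). By Lemma A.2, the sample sum differs from its mean by at most $C\omega_n\bar m$ w.h.p., uniformly in $\boldsymbol\beta$. Hence $\max_{\mathcal T_n}\|\sum_iG_\tau(W_i,d_i)\|=o_P(\sqrt n)$. Theorem 5.2 now gives (A.1).

**Step 3: all quantile levels.** Given $\tau'\in\mathcal T$, let $\tau$ be its point in the net. By (A.2), replacing $L_\tau$ by $L_{\tau'}$ changes the increment in (A.3) by at most $|\tau-\tau'|\,|\sum_i\mathbf Z_i^\top\boldsymbol\delta|\le1/n$ on $\mathcal D(R)$. Thus all minimizers of both losses lie in $\boldsymbol\gamma_n(\tau)+\mathcal D(R)$, and

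$$L_\tau(\widehat{\boldsymbol\gamma}(\tau'))\le\min L_\tau+2/n.$$

Lemma A.1 gives $\sqrt nU^\top\{\widehat{\boldsymbol\gamma}(\tau')-\boldsymbol\gamma_n(\tau)\}=-T(\tau)+o_P(1)$ uniformly in $\tau'$. The choice of the net and the equicontinuity of $T$ yield (2.4).

The summands of $T$ are bounded by $C\xi_m/\sqrt n\to0$. Lindeberg's theorem gives finite-dimensional convergence. Equicontinuity then gives weak convergence and continuity of the limit. ∎

## A.3. Proof of Corollary 2.3

Put $V=\mathbf u^\top X$, $W=X-V\mathbf u$, $\delta=|\mathbf u^\top\boldsymbol\lambda|\le1/2$, $s=1+X^\top\boldsymbol\lambda$ and $s_0=\mathbb E[s|W]$. Then $|s-s_0|=\delta|V|$. Conditions (A1)–(A3), (W) and (B) hold with $c_n=0$.

Let $f_e$ and $e_\tau$ be the density and $\tau$-quantile of $e$. Given $X$, the error $\varepsilon=Y-Q(X;\tau)$ has density $p(y,s)=s^{-1}f_e(e_\tau+y/s)$. The derivatives $\partial_sp$ and $\partial_s\partial_yp$ are bounded. Since $\mathbb E[V|W]=0$,

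$$|\mathbb E[Vp(y,s)|W]|+|\mathbb E[V\partial_yp(y,s)|W]|\le C\delta\,\mathbb E[V^2|W]. \tag{A.4}$$

Block inversion shows that $\mathbf w_\tau$ is a bounded multiple of $V-\mathbf N^\top\boldsymbol\theta$, the residual of the $f_\tau$-weighted projection of $V$ on $\mathbf N$. By (A.4) at $y=0$, $\|\boldsymbol\theta\|\le C\delta$. Sub-Gaussian moment bounds give

$$|\mathbf w_\tau|\preceq\sqrt\ell,\qquad |\mathbf N^\top\boldsymbol\theta|\preceq\delta\sqrt\ell,\qquad \Omega_\tau\preceq\delta\ell .$$

It remains to bound $\bar V=\mathbb E[V|W,\varepsilon]$. Let $E=\{|V|\le K\sqrt\ell\}$ with $K$ large. By Markov's inequality, w.h.p. $P(E|W)\ge1/2$, and the conditional means of $|V|\mathbf 1_{E^c}$ given $W$ and given $(W,\varepsilon)$ are at most $1/n$. For both error laws, w.h.p. also $\sup_{1/2\le s\le3/2}|\partial_s\log p(\varepsilon,s)|\le C\ell$.

If $\delta\ell^{3/2}>1$, then $|\bar V|\le K\sqrt\ell+1/n\le C\delta\ell^2$. Otherwise $p(\varepsilon,s)/p(\varepsilon,s_0)=\exp\{O(\delta\ell^{3/2})\}$ on $E$, and Bayes' formula gives $|\bar V|\le C(\delta\ell^2+1/n)$.

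Theorem 2.1 therefore applies with $b_n=\sqrt\ell$ and $\omega_n=\delta\ell^2+1/n$. ∎

## A.4. Proof of Theorem 3.1

Let $U$ select the first $k$ coordinates, and take $\boldsymbol\gamma_n=(\boldsymbol\alpha^\top,\boldsymbol\beta_n^\top)^\top$. Then (W) holds. By (C1), any weight satisfies

$$\bar{\mathbf w}_\tau=\mathbb E[\mathbf w_\tau|W],\quad \Omega_\tau\le C\|\bar{\mathbf w}_\tau\|,\quad \|G_\tau(W,d)\|\le C\|\bar{\mathbf w}_\tau\|(|d|\wedge1),\quad \chi_n\le Cc_n\sup_\tau\mathbb E\|\bar{\mathbf w}_\tau\|. \tag{A.5}$$

The variables $F(Y_i|X_i)$ are uniform and independent of the $X_i$. Hence $n^{-1/2}\sum_iz(X_i)\psi_i(\cdot)$ is a weighted uniform empirical process, which is asymptotically equicontinuous for uniformly bounded $z$.

**Part (i).** Block inversion gives $\mathbf w_\tau=\{M_V(\tau)+O(\bar\lambda_n)\}^{-1}(V-A(\tau)\widetilde{\mathbf Z})$. By (A.5) and $m\le M\xi_m^2$, Theorem 2.1 applies with $b_n=1$ and $\omega_n=\bar\lambda_n$.

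The leading terms in (2.4) and (3.1) are both asymptotically equicontinuous, and their difference has variance $O(\bar\lambda_n^2)$ at each $\tau$. The difference is thus uniformly $o_P(1)$.

**Part (ii).** Use $\mathbf w_\tau=V-A_n\widetilde{\mathbf Z}$. Then $U^\top H=I$, $D(\tau)=M_V(\tau)+O(\lambda_n)$, $b_n=1$ and $\omega_n=\lambda_n$.

Choose $K_n\to\infty$ so slowly that $R=K_n^2m\ell$ satisfies $R\ell^2=o(n)$ and $R\lambda_n^2=o(1)$. Let $\mathcal T_n$ be a grid of mesh $n^{-3}$, and fix $A=4$. We claim that, for each fixed $\mathbf t$,

$$P\Big\{\max_{\mathcal T_n}\sum_i(d_i^2\wedge1)\le2R\Big\}\to1. \tag{A.6}$$

We use Lemma 1 of Cohen et al. (2015). For any matrix with $m$ columns and any $\vartheta>0$, there are row weights $\pi_i\in[0,1]$, at most $m/\vartheta$ of them different from one, such that all leverages of the reweighted matrix are at most $\vartheta$.

Condition on $W_1,\dots,W_n$, and apply this lemma to the rows $\mathbf N_i^\top$ with $\vartheta=1/(K_n\ell)$. Let $\Pi$ be the orthogonal projection on the column space of the reweighted matrix. Define

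$$\mathcal D'=\Big\{\mathbf z=(\mathbf N_i^\top\boldsymbol\beta)_{i\le n}:\boldsymbol\beta\in\mathbb R^m,\ \sum_i\pi_i\kappa(z_i)\le R\Big\}.$$

For $\mathbf z\in\mathcal D'$, the vector $(\pi_iz_i)_i$ lies in the range of $\Pi$. Splitting at $|z_i|=1$ writes it as a sum of two vectors, one of Euclidean norm at most $\sqrt R$ and one of $\ell_1$ norm at most $R$. For a Rademacher vector $\boldsymbol\zeta$, it follows that

$$\sup_{\mathcal D'}\Big|\sum_i\zeta_i\pi_iz_i\Big|\le\sqrt R\,\|\Pi\boldsymbol\zeta\|+R\,\|\Pi\boldsymbol\zeta\|_\infty .$$

The $L_{A\ell}$ norm of the right side is at most $C(\sqrt{\bar mR}+\sqrt{\vartheta\ell}\,R)=o(R)$. By symmetrization and contraction, w.h.p. the weighted loss increment

$$\sum_i\pi_i\{\rho_\tau(\varepsilon_i-z_i)-\rho_\tau(\varepsilon_i)\}$$

is within $o(R)$ of its conditional mean, uniformly on $\mathcal D'$.

Since $|P(\varepsilon_i\le0|W_i)-\tau|\le C\sqrt{m/n}$, that mean is at least

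$$c\sum_i\pi_i\kappa(z_i)-C\sqrt{m/n}\,(\sqrt{nR}+R)=c\sum_i\pi_i\kappa(z_i)-o(R).$$

The unweighted increment is at least the weighted one minus $\sum_i(1-\pi_i)|\varepsilon_i|$. Now $|\varepsilon_i|\le|Y_i-Q(X_i;\tau_L)|+C$, and the $\pi_i$ depend only on the $W_i$. The subtracted sum is therefore $O_P(K_nm\ell)=o_P(R)$, uniformly in $\tau$.

With probability tending to one, the unweighted increment is thus positive for all $\tau\in\mathcal T_n$ wherever $\sum_i\pi_i\kappa(z_i)=R$. By convexity, $(d_i)_i\in\mathcal D'$. At most $R$ weights differ from one, so (A.6) follows.

On the event in (A.6), (A.5) gives $n^{-1/2}\sum_i\|G_\tau(W_i,d_i)\|\le C\lambda_n\sqrt R\to0$. Also $\sqrt n\chi_n+m\lambda_n/\sqrt n\le C\sqrt m\lambda_n\to0$. Theorem 5.2 yields (A.1).

If $|\tau-\tau'|\le n^{-3}$, then $\rho_\tau$ and $\rho_{\tau'}$ agree up to a factor $1+O(n^{-3})$. Since $\sup_\tau\min L_\tau=O_P(n)$, we have $L_\tau(\widehat{\boldsymbol\gamma}(\tau'))\le\min L_\tau+O_P(n^{-2})$ uniformly. Lemma A.1, equicontinuity and $\lambda_n\to0$ give (3.1). Weak convergence follows as in Section A.2. ∎

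## A.5. Proofs of Propositions 4.1 and 4.2

In both proofs we take $\mathbf w_\tau=V$ and $\mathbf t=0$. By the subgradient inequality, $S_\tau(0)>0$ implies $\widehat\alpha(\tau)\le0$ for every minimizer.

**Proof of Proposition 4.1.** Let $W$ be uniform on $\{1,\dots,m-1\}$ and independent of $V$, and let $\widetilde{\mathbf Z}(j)=\sqrt{m-1}\,\mathbf e_j$. Write $F_0,f_0$ for the standard normal distribution function and density. Choose a smooth function $\Upsilon$, supported in $[-1,1]$, with $|\Upsilon'|\le f_0/2$ and $\Upsilon(y)=cy^2$ near zero. Define

$$F(y|X)=F_0(y)+\omega_nV\Upsilon(y).$$

Then $Q(X;1/2)=0$ and $J(1/2)=f_0(0)I$. Moreover,

$$\mathbb E[V|W,Y=y]=\omega_n\Upsilon'(y)/f_0(y),\qquad G_i(d)=\omega_n\Upsilon(d).$$

All the stated conditions follow.

Given the $W_i$, the $Y_i$ are i.i.d. standard normal, and $d_i$ is a sample median of the cell containing observation $i$. With probability tending to one, all cell sizes are of order $n/m\gg\ell^2$. Standard bounds for medians give $\max_i|d_i|=o_P(1)$ and $\sum_id_i^2=O_P(m)$.

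The cell medians are conditionally independent and asymptotically normal, and $m\to\infty$. Hence $\sum_id_i^2\ge cm$ with probability tending to one.

It follows that $\sum_iG_i(d_i)\ge c\omega_nm$, whereas $\sum_{i\in B}|\bar w_i(\varepsilon_i)|=o_P(\omega_nm)$. Apply Theorem 5.1 with $x=\ell$ and $\lambda=\ell^{1/2}(nm)^{-1/4}$. Its remaining terms are $o_P(\sqrt n)$.

Thus, for some $c'>0$, we have $S_{1/2}(0)\ge T(1/2)+c'$ with probability tending to one. Since $T(1/2)\rightsquigarrow N(0,1/4)$, the claim follows. ∎

**Proof of Proposition 4.2.** Regress $Y$ on $\widetilde{\mathbf Z}$, and let $\Pi$ be the projection on the column space of that design. Write $\boldsymbol\psi=(\psi_i(\tau))_i$ and $\widehat{\boldsymbol\psi}=(a_i-\tau)_i$. Both vectors are independent of $(V_i)_i$.

Given the $W_i$, the quadratic form $\|\Pi\boldsymbol\psi\|^2$ has mean $\tau(1-\tau)\operatorname{rank}\Pi$ and variance $O(n)$. By (5.1), $\Pi\widehat{\boldsymbol\psi}=0$. Since $|B|\le(1-c)n$, both vectors have squared norm of order $n$. Their cosine is bounded away from $\pm1$ with probability tending to one.

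The conditional bivariate central limit theorem gives $\liminf P\{T(\tau)<-1,\ S_\tau(0)>0\}>0$. On this event $\widehat\alpha(\tau)\le0$, while the leading term of (3.1) exceeds a positive constant. ∎

# APPENDIX B: Proofs for Bahadur Representations

## B.1. Proof of Theorem 5.1

**Step 1: conditional independence.** Let $\sigma_i=\operatorname{sign}(\varepsilon_i-d_i)\in\{-1,0,1\}$. Let $\mathcal G$ be generated by $\boldsymbol\sigma$ and $(\varepsilon_i)_{i\in B}$.

Fix a sign pattern $\boldsymbol\sigma$ with zero set $B$. In the objective, replace each term with $i\notin B$ by the linear branch of $\rho_\tau$ selected by $\sigma_i$. Let $\boldsymbol\beta_\sigma$ be the minimizer of smallest norm of the new objective, when a minimizer exists. It depends only on $(\varepsilon_i)_{i\in B}$.

The two objectives agree near any point with residual pattern $\boldsymbol\sigma$. For a convex function, being the minimizer of smallest norm is a local property. So the observed pattern is $\boldsymbol\sigma$ if and only if $\boldsymbol\beta_\sigma$ exists and

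$$\varepsilon_i=\mathbf N_i^\top\boldsymbol\beta_\sigma\ \ (i\in B),\qquad \sigma_i(\varepsilon_i-\mathbf N_i^\top\boldsymbol\beta_\sigma)>0\ \ (i\notin B).$$

In that case $\widehat{\boldsymbol\beta}=\boldsymbol\beta_\sigma$.

Given $(\varepsilon_i)_{i\in B}$, this is a product event. Hence the $d_i$ and $a_i$ are $\mathcal G$-measurable, and the pairs $(w_i,\varepsilon_i)$ are independent given $\mathcal G$. Each pair has its original law conditioned on $\varepsilon_i<d_i$, $\varepsilon_i=d_i$ or $\varepsilon_i>d_i$, according to $\sigma_i$.

**Step 2: conditional fluctuations.** Put $\Xi_i=w_i(a_i-\mathbf 1\{\varepsilon_i\le0\})$ and $\bar\Xi_i=\mathbb E[\Xi_i|\mathcal G]$. For $i\notin B$,

$$\bar\Xi_i=\frac{a_iG_i(d_i)}{P_i(d_i)}\ \text{ if }d_i\ge0,\qquad \bar\Xi_i=\frac{(1-a_i)G_i(d_i)}{1-P_i(d_i)}\ \text{ if }d_i<0. \tag{B.1}$$

Both denominators are at least $c_0$. In the same way, $\mathbb E[\Xi_i^2|\mathcal G]\le v_i(d_i)/c_0$ off $B$, and this moment is at most $b^2$ on $B$.

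Use $e^z\le1+z+z^2$ for $|z|\le1$, and apply Markov's inequality given $\mathcal G$. With probability at least $1-2e^{-x}$,

$$\Big|\sum_i(\Xi_i-\bar\Xi_i)\Big|\le\lambda\Big\{mb^2+c_0^{-1}\sum_iv_i(d_i)\Big\}+x/\lambda. \tag{B.2}$$

**Step 3: the conditional means.** Define

$$\varphi_i(y)=\bar w_i(y)\{\mathbf 1\{y\ge0\}-P_i(y)\}-G_i(y),\qquad \eta_i=\mathbb E[\varphi_i(\varepsilon_i)|\mathcal G].$$

Then $|\varphi_i|\le2b$. Since $dG_i=\bar w_i\,dP_i$ and $G_i(0)=0$, the product rule gives

$$\int_{-\infty}^d\varphi_i\,dP_i=G_i(d)\{\mathbf 1\{d\ge0\}-P_i(d)\}.$$

In particular, $\mathbb E\varphi_i(\varepsilon_i)=0$.

For $i\notin B$, comparison with (B.1) shows that $\eta_i=\bar\Xi_i-G_i(d_i)$ and $\eta_i^2\le v_i(d_i)/c_0^2$. For $i\in B$, we have $\eta_i=\varphi_i(d_i)$ and $d_i\ne0$ almost surely, so

$$\bar\Xi_i-G_i(d_i)-\eta_i=\bar w_i(d_i)\{a_i+P_i(d_i)-1\}. \tag{B.3}$$

The last factor lies in $[-1,1]$.

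Conditional independence gives

$$\mathbb E\prod_i(1\pm\lambda\eta_i)=\mathbb E\prod_i\{1\pm\lambda\varphi_i(\varepsilon_i)\}=1.$$

Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, Markov's inequality yields $|\sum_i\eta_i|\le\lambda\sum_i\eta_i^2+x/\lambda$ with probability at least $1-2e^{-x}$. Together with (B.2) and (B.3), this proves the theorem. ∎

## B.2. Proof of Theorem 5.2

**Step 1: truncation.** Fix $A\ge1$, and choose $K$ so that each bound in (2.2) fails with probability at most $n^{-A-5}$. Replace $\mathbf w_\tau$ everywhere by $\mathbf w_\tau\mathbf 1\{\|\mathbf w_\tau\|\le Kb_n\}$.

W.h.p. this leaves the sample unchanged and, by Markov's inequality, moves each $G_\tau(W_i,\cdot)$ by at most $1/n$. It moves $D$ and $\chi_n$ by $O(1/n)$. The rest of the proof does not use linearity of the weight in $\mathbf Z$. We may therefore assume

$$\|\mathbf w_\tau\|\le b:=Kb_n,\qquad P(\|\bar{\mathbf w}_\tau\|>\theta)\le1/n,\qquad \theta:=(K\omega_n+1/n)\wedge b.$$

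Write $s=\mathbf w_\tau^\top\mathbf t/\sqrt n$, and let $w$ be one coordinate of $\mathbf w_\tau$.

**Step 2: the linear part.** By (A2), the sum $n^{-1/2}\sum_i\mathbf w_i(\mathbf 1\{\varepsilon_i\le0\}-\tau-\psi_i(\tau))$ has mean $D(\tau)\mathbf t+O(\sqrt n\chi_n+c_n+b/\sqrt n)$. Its variance is $O(c_n+b/\sqrt n)$. Since $c_n\ell+b\ell/\sqrt n\to0$, Bernstein's inequality shows that the sum equals $D(\tau)\mathbf t+o(1)$ w.h.p.

It remains to analyze $\sum_iw_i(a_i-\mathbf 1\{\varepsilon_i\le0\})$.

**Step 3: application of Theorem 5.1.** Condition on the $W_i$. Then $P_i(0)=\tau+o(1)$ uniformly. Let $\nu_i=\mathbb E[\|\mathbf w_i\|^2|W_i]\le b^2$. Bernstein's inequality gives $\sum_i\nu_i\le Cn$ w.h.p. On the event $\sum_i(d_i^2\wedge1)\le R$, the Cauchy–Schwarz inequality yields

$$\sum_i\nu_i(|d_i|\wedge1)\le Cb\sqrt{nR}.$$

By (A2),

$$v_i(d)\le C\nu_i(|d|\wedge1),\qquad |G_i(d)-G_\tau(W_i,d)|\le Cn^{-1/2}\nu_i(|d|\wedge1),$$

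where we take the relevant coordinate of $G_\tau$. Also $mb^2\le b\sqrt{nR}$ for large $n$.

Apply Theorem 5.1 with $x=A\ell$ and $\lambda=\{\ell/(b\sqrt{nR})\}^{1/2}$, which is below $1/(4b)$ for large $n$. W.h.p., on the event above,

$$\Big|\sum_i\big[w_i(a_i-\mathbf 1\{\varepsilon_i\le0\})-G_\tau(W_i,d_i)\big]\Big|\le\sum_{i\in B}|\bar w_i(\varepsilon_i)|+C\sqrt n\Big(\frac{Rb^2\ell^2}n\Big)^{1/4}. \tag{B.4}$$

**Step 4: the interpolated observations.** Here $\bar w_i(\varepsilon_i)=\mathbb E[w_i|W_i,\varepsilon_i]$ involves the shifted error. At $\mathbf t=0$ it is a coordinate of $\bar{\mathbf w}_\tau$, by (W). We claim that, for each fixed $\mathbf t$,

$$\mathbb E(|\bar w_i(\varepsilon_i)|-\theta)_+^2\le Cb^2/n. \tag{B.5}$$

Step 1 gives this at $\mathbf t=0$. If $W=X$, then $\bar w_i=w_i$ does not depend on $\mathbf t$, and (B.5) follows.

Otherwise (2.1) holds. For fixed $(W,y)$, regard

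$$p_{\mathbf t}=f(\mathbf Z^\top\boldsymbol\gamma_n(\tau)+s+y|X)^{1/2}$$

as an element of $L_2(P_{X|W})$. On that space define

$$\Psi(p)=\Big(\frac{|\langle wp,p\rangle|}{\|p\|}-\theta\|p\|\Big)_+,\qquad \Psi(0)=0 .$$

The gradient of $\langle wp,p\rangle/\|p\|$ has norm at most $3b$, so $\Psi$ is $4b$-Lipschitz.

By Bayes' formula, the left side of (B.5) equals $\mathbb E\int\Psi(p_{\mathbf t})^2dy$. Condition (2.1) gives $\mathbb E\int\|p_{\mathbf t}-p_0\|^2dy\le C\mathbb Es^2\le C/n$. Thus (B.5) follows from the case $\mathbf t=0$.

By (B.5) and Bernstein's inequality, w.h.p. $\sum_i(|\bar w_i(\varepsilon_i)|-\theta)_+^2\le Cb^2\ell$. Since $|B|\le m$,

$$\sum_{i\in B}|\bar w_i(\varepsilon_i)|\le m\theta+Cb\sqrt{m\ell}\le Cm\omega_n+o(\sqrt n).$$

Inserting this in (B.4) and adding the result of Step 2 completes the proof. ∎
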